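# Graph Bandits without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization over graphs with $N$ nodes, when the reward is invariant to node permutations but need not be a sum over nodes. For the permutation-averaged neural tangent kernel, we determine the minimax regret jointly in $N$, the horizon $T$ and the norm bound $B$. The graphs may carry features on nodes, edges or hyperedges. The answer is one explicit formula, tight up to polylogarithmic factors whenever $T$ and $B$ are polynomial in $N$. With $d$-dimensional features and $B=1$, the regret has the exponent of additive graph neural network bandits, $T^{(2d-1)/2d}$, exactly until $T=N^{5d/2}$, and a larger exponent afterwards. With discrete labels, it is $\sqrt T$ up to polylogarithmic factors, even when every graph is an action. For continuous features, the formula also gives the leading asymptotics of $\log(T/\text{regret})$ uniformly over all $N$.

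## 1 Introduction

A property of a molecule does not depend on how its atoms are numbered. Kassraie, Krause and Bogunovic [1] built a theory of bandits over graphs on this observation. They average a base kernel over all node permutations, and then assume that the base kernel is additive over nodes. Together, the two assumptions improve the regret exponent from $(2Nd-1)/2Nd$ to $(2d-1)/2d$.

Their information gain bound relies on additivity, which reduces the problem to a single function of $d$ variables. It therefore does not tell us what invariance itself is worth. The question matters because additive rewards exclude interactions between distant nodes, and their model has no edge features. Both richer graph representations and the general role of invariance are left as open directions in [1].

We drop additivity and allow features on edges. The reward may be any invariant function of bounded norm in the RKHS of a fully-connected network that reads the entire graph. We find the minimax regret of this class.

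**Related Work.** Wu and Amini [2] analyze Thompson sampling in the additive model. For non-additive kernels, Bietti et al. [3] and Tahmasebi and Jegelka [4] quantify the benefit of invariance in regression. The closest work is by Brown, Cioba and Bogunovic [5], who prove upper and lower bounds for bandits. These results are sharp in the sample size when the group is fixed and the sample size grows. A finite group then improves the prefactor and leaves the exponent unchanged. We show that the exponent does change when the graph grows with the horizon. Mei et al. [6] allow growing dimension, for regression with uniform inputs and mainly translation groups.

Díaz et al. [7] prove that invariant polynomial kernels of fixed degree have rank independent of $N$, by counting orbits of monomials. We also count orbits, but must handle degrees polynomial in $T$. Symmetry is known to help in approximation theory as well [8, 9]. Averaging a network over node orderings is called relational pooling [10].

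Our algorithm is standard phased elimination [1, 12, 13], and we pass from low-rank approximation to information gain [11] as in [14]. The lower bound hides a bump as in [15]. A general lower bound in terms of information gain appears in [16].

Our structural result is a metric relative of the classification of small-index subgroups of $S_N$ [17, §5.2] and of the Bogolyubov lemma of Keevash and Lifshitz [18]. Its proof borrows the blockwise density argument of [19].

**Main Contributions.** We characterize the information gain (Theorem 4.1) and the minimax regret (Theorem 4.2) without additivity. The upper bounds hold for every action set and do not depend on its cardinality. We locate the horizon up to which invariance alone matches the additive exponent (Corollary 4.3), and obtain $\sqrt T$ regret for discretely labelled graphs (Corollary 4.4). The main tool shows that a graph with many approximate symmetries is close to one with only a few distinguished nodes (Proposition 3.1).

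## 2 Problem Statement

At each step $t\le T$, the learner picks a graph $X_t$ from a known domain $\mathcal G$ and observes $f^*(X_t)$ plus independent standard Gaussian noise. The regret is $R_T=\sum_{t\le T}(\sup_{\mathcal G}f^*-f^*(X_t))$.

**Graph Domain.** Fix $q\ge1$, let $N>q$, and let $E$ be the set of $q$-element subsets of $[N]$. A graph is an array $X=(X_e)_{e\in E}$ with entries in a set $F\subseteq\mathbb S^{d-1}$. We treat two kinds of features:

- *Continuous:* $F=\mathbb S^{d-1}$ with $d\ge2$. We put $D=d-1$.
- *Discrete:* $F$ is finite with at least two points. We put $D=0$.

For $q=1$, the entries are the aggregated node features of [1]. For $q=2$, they encode adjacency and edge attributes. Discrete node labels can be added by recording on each pair the unordered labels of its ends.

We write $\mathcal X=F^E$ and allow any nonempty $\mathcal G\subseteq\mathcal X$. Graphs are unit vectors in $V=(\mathbb R^d)^E$, with $\langle X,Y\rangle=|E|^{-1}\sum_e\langle X_e,Y_e\rangle$. A permutation $c\in S_N$ acts by $(cX)_e=X_{c^{-1}e}$.

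**Reward Model.** Let $\kappa(x)=\sum_{r\ge0}a_rx^r$, where $a_r\ge0$, $\kappa(1)=1$, and for some $\nu>0$,
$$\sum_{r\ge s}a_r\asymp s^{-\nu}\qquad(s\ge1).\tag{1}$$
The normalized ReLU neural tangent kernel (NTK) of any fixed depth satisfies (1) with $\nu=1/2$ (Appendix A). With $c$ uniform on $S_N$, define
$$\bar K(X,Y)=\mathbb E_c\,\kappa(\langle X,cY\rangle).$$
Its RKHS consists of the invariant functions in the RKHS of $\kappa$, with the same norm [5, Proposition 1]. We assume $\|f^*\|_{\bar K}\le B$ and $|f^*|\le1$, where $B\ge1$ is known. The minimax expected regret for $\mathcal G=\mathcal X$ is denoted by $R_T^*$.

If all $a_r$ are positive, every invariant function on a finite set of graphs has finite norm. With discrete labels, the density of any fixed subgraph then has norm polynomial in $N$. For this reason we allow $B$ to grow.

## 3 The Symmetrized Tangent Kernel

The kernel $\kappa$ has the feature map $\Phi(X)=\bigoplus_r\sqrt{a_r}X^{\otimes r}$. The feature map of $\bar K$ is $P\Phi$, where $P$ is the orthogonal projection that averages over $S_N$.

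**Graphs with a Small Core.** For $S\subseteq[N]$, let $V_S$ be the space of arrays in which $X_e$ depends only on $e\cap S$. We call $S$ a *core*, and write $V_k=V_{[k]}$. These arrays are fixed by every permutation that fixes $S$ pointwise. The following converse is proved in Appendix B.

**Proposition 3.1.** *There is $C=C(q)$ with the following property. Let $X\in V$ and $\lambda\ge1$. Suppose that $\|X-cX\|\le\rho$ for at least a fraction $w\ge e^{-\lambda}$ of all permutations.*

*(a) Some $S$ satisfies $|S|\le C\lambda$ and $\operatorname{dist}(X,V_S)\le C\rho$.*

*(b) If $N>2C\lambda$, some $S$ satisfies $(C\lambda/N)^{|S|}\ge w$ and $\operatorname{dist}(X,V_S)\le C\lambda\rho$.*

**Effective Dimension.** For $J\subseteq[k]$, let $p_J$ be the fraction of $e\in E$ with $e\cap[k]=J$. Put $\tau=TB^2$ and define
$$M_k(\delta)=\prod_{J\subseteq[k]}\max\Big\{1,\frac{\sqrt{p_J}}{\delta}\Big\}^{D},\qquad \Gamma=\max_{\substack{0\le k\le N\\0<\delta\le1}}\min\Big\{M_k(\delta),\ \frac{\tau\delta^{2\nu}}{N^k}\Big\}.\tag{2}$$
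The first term in the minimum counts graphs with core $[k]$ at resolution $\delta$. The second is the signal-to-noise ratio of a bump at one such graph. Its width costs a factor $\delta^{2\nu}$, and copying it along the orbit costs $N^{-k}$.

Our results hold in two regimes, each with its own meaning of $\lessapprox$.

- **(P)** The features are of either kind, and $N\ge\tau^\alpha$ for a fixed $\alpha>0$. Here $a\lessapprox b$ means $a\le(\log\tau)^Cb$ for $\tau\ge\tau_0$.
- **(U)** The features are continuous and $N$ is arbitrary. Here $a\lessapprox b$ means that, for every $\eta>0$, we have $a\le(\tau/\Gamma)^\eta b$ for $\tau\ge\tau_0$.

The constants $C,\tau_0$ depend only on $q,F,\kappa$, and on $\alpha$ or $\eta$. **They never depend on $N$.** The next result, proved in Appendix C, shows that small cores account for the whole complexity of the kernel.

**Proposition 3.2.** *In both regimes:*

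*(a) There is a subspace of dimension $\lessapprox\Gamma$ within squared distance $\lessapprox\Gamma/\tau$ of every point of $P\Phi(\mathcal X)$.*

*(b) The set $P\Phi(\mathcal X)$ is covered by $n$ balls of squared radius $\lessapprox\Gamma/\tau$, where $\log n\lessapprox1$.*

## 4 Invariant Graph Bandits

All statements in this section are proved in Appendix D.

### 4.1 Information Gain

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+B^2[\bar K(X_i,X_j)]_{i,j\le T})$ over $X_1,\dots,X_T\in\mathcal X$.

**Theorem 4.1 (Information Gain).** *In both regimes, $\min\{T,\Gamma\}\lessapprox\gamma_T\lessapprox\Gamma$.*

### 4.2 Bandit Optimization with the Symmetrized Kernel

The learner keeps one graph of $\mathcal G$ from each ball of Proposition 3.2(b) that contains one. On this net it runs phased elimination with kernel $B^2\bar K$ and regularizer $1$.

Episodes have lengths $1,2,4,\dots$ and use only their own data. Within an episode, the learner queries the active graph of largest posterior variance. At its end, the learner discards each graph whose upper confidence bound is below the best lower confidence bound.

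**Theorem 4.2 (Minimax Regret).** *In both regimes, this algorithm satisfies $\mathbb ER_T\lessapprox\sqrt{T\Gamma}$ on every domain $\mathcal G\subseteq\mathcal X$. Moreover,*
$$\min\{T,\sqrt{T\Gamma}\}\ \lessapprox\ R_T^*\ \lessapprox\ \min\{T,\sqrt{T\Gamma}\}.$$

The sum over $N!$ permutations need not be computed. For finite $\mathcal G$, sampling permutations gives the same guarantee in time polynomial in $|\mathcal G|,N,T,B$.

### 4.3 Effect of Graph Size

**Corollary 4.3 (Continuous Features).** *Let $\kappa$ be the NTK and $B=1$. If $T\le N^{5d/2}$, then for every $q$,*
$$R_T^*=\tilde\Theta\big(T^{\frac{2d-1}{2d}}\big).$$
*If $N=T^\alpha$ with $\alpha>0$ fixed, then $R_T^*=\tilde\Theta(T^{(1+g(\alpha))/2})$, where*
$$g(\alpha)=\max_{k\in\mathbb N_0,\ u\ge0}\min\Big\{D\sum_{j=0}^q\binom kj\Big(u-\frac{j\alpha}2\Big)_+,\ 1-u-k\alpha\Big\}.$$
*The exponent exceeds $(2d-1)/2d$ if and only if $1/\alpha>5d/2$.*

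For node features ($q=1$), the formula becomes
$$g(\alpha)=\max_{k\ge0}\frac{D\,(k+1-\alpha k(k+3/2))}{1+(k+1)D}.\tag{3}$$
There are infinitely many phases. Cores of size $k+1$ overtake cores of size $k$ when $\log_NT$ passes $5d/2+2k+(d-1)k(k+3)$.

**Corollary 4.4 (Discrete Labels).** *If $F$ is finite and $T,B\le N^{O(1)}$, the regret on every domain is at most $\sqrt T(\log N)^{O(1)}$. On $\mathcal X$, every algorithm has worst-case regret $\Omega(\sqrt T)$.*

Regime (U) also identifies the hardest graph size for a given horizon. It is very small.

**Corollary 4.5 (Hardest Size).** *For the NTK, continuous features and $B=1$,*
$$\sup_NR_T^*=T\exp\Big(-\big(\tfrac12+o(1)\big)\Big[\frac{(q+1)!}{q^q(d-1)}\log T\,(\log\log T)^q\Big]^{\frac1{q+1}}\Big).$$
*This rate is attained with $N\asymp(\log T/\log\log T)^{1/(q+1)}$.*

| Reward | Range | Regret |
|---|---|---|
| Additive [1], $B=1$ | all $N$ | $\tilde O(T^{(2d-1)/2d}\sqrt{\log\lvert\mathcal G\rvert})$ |
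| Invariant, continuous, $B=1$ | $T\le N^{5d/2}$ | $\tilde\Theta(T^{(2d-1)/2d})$ |
| Invariant, continuous, $B=1$ | $N=T^\alpha$ | $\tilde\Theta(T^{(1+g(\alpha))/2})$ |
| Invariant, discrete | $T,B\le N^{O(1)}$ | $\sqrt T$, up to $\operatorname{polylog}N$ |

*Table 1: Regret with and without additivity.*

## 5 Conclusion

The difficulty of optimizing an invariant reward is governed by graphs with a few distinguished nodes. Counting these graphs gives the minimax regret, and shows that invariance alone yields the additive exponent until $T=N^{5d/2}$.

This comparison is between rates: we do not claim that either unit ball contains the other. Our results concern the infinite-width kernel, and the powers of the logarithm grow with $q$, $d$ and $1/\alpha$. Sharp rates for discrete labels at superpolynomial horizons remain open.

---

# Supplementary Material

## A The Neural Tangent Kernel and the Effective Dimension

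**The NTK satisfies (1).** The normalized NTK has nonnegative Taylor coefficients, and $1-\kappa(1-t)\asymp\sqrt t$ as $t\downarrow0$ [20]. Write $A(s)=\sum_{r\ge s}a_r$. Taking $t=1/s$ gives $A(s)\le Cs^{-1/2}$. Hence
$$1-\kappa(1-t)\le t\sum_{r<s}ra_r+A(s)\le Ct\sqrt s+A(s).$$
Taking $t$ to be a small multiple of $1/s$ gives the matching lower bound.

**Notation.** Throughout, $\tau$ is large, and all $o(\cdot)$ terms are uniform in $N$. Put
$$\omega=\Gamma/\tau,\qquad\lambda=\log(1/\omega),\qquad k_*=1+\min\{N,\lambda/\log N\}.$$
In (P), let $L=\lambda^{C_1}$, where the large constant $C_1$ is chosen last. In (U), let $L=e^{\eta\lambda}$ for an arbitrary $\eta\in(0,1/2)$. To prove $a\lessapprox b$, it suffices to prove $a\le L^3b$. We call $(k,\delta)$ *admissible* if $\delta^{2\nu}N^{-k}\ge\sqrt L\,\omega$.

Three facts follow directly from (2). At most $(k+1)^q$ of the $p_J$ are nonzero. The function $u\mapsto\log M_k(e^{-u})$ is convex and vanishes at $0$. Finally, since $p_J\ge N^{-q}$ when $|J|=q$,
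$$M_k(\delta)\ge(N^{-q/2}/\delta)^{D\binom kq}.\tag{A.1}$$

**Lemma A.1.**

*(a) We have $\Gamma\ge\tau^{D/(D+2\nu)}$ and $\log\tau\le C\lambda^{q+1}$. Thus $L\le1/\omega\le\tau$, and $L$ may be assumed to exceed any fixed power of $\log\tau$.*

*(b) In (P), $k_*\le C$. In (U), $k_*^q\lambda\le C\log\tau$.*

*(c) Admissible pairs satisfy $M_k(\delta)\le\Gamma$. In (U), they satisfy $M_k(\delta)\le\Gamma^{1-\eta/4}$.*

**Proof.** (a) The first bound comes from $k=0$. If $D=0$, then $\lambda=\log\tau$. Otherwise, a maximizer in (2) has $k\le\lambda/\log N$ and $\log(1/\delta)\le\lambda/2\nu$. So $\log\Gamma\le\log M_k(\delta)\le C\lambda^{q+1}$.

(b) In (P), use $\lambda\le\log\tau$. In (U), for $q\le k\le N$, choose $\delta$ to make the right side of (A.1) equal to $\tau$. This gives
$$\lambda\le(k+\nu q)\log N+\frac{2\nu\log\tau}{D\binom kq}.\tag{A.2}$$
Take $k=\lfloor(k_*-1)/4\rfloor$. If $k\ge\max\{q,\nu q\}$, the first term is at most $\lambda/2$, and the claim follows. Otherwise $k_*\le C$, and we use $\lambda\le\log\tau$.

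(c) Whenever $\delta^{2\nu}N^{-k}>\omega$, definition (2) forces $M_k(\delta)\le\Gamma$. In (U), write $\delta=e^{-u}$ and apply this at $u'=u+\eta\lambda/8\nu$. Since $u'\le\lambda/2\nu$, we have $u/u'\le1-\eta/4$. Convexity finishes the proof. ∎

## B Proof of Proposition 3.1

Write $|c|=\|X-cX\|$. This is subadditive and unchanged by inversion. Let $\mathcal A=\{c:|c|\le\rho\}$.

**Step 1 (A cube of permutations).** Choose $n=\lfloor N/2\rfloor$ disjoint transpositions $t_1,\dots,t_n$ greedily, each maximizing $|t_i|$ among transpositions of unused nodes. Then $|t_1|\ge|t_2|\ge\cdots$.

For $z\in\{0,1\}^n$, put $t^z=\prod_it_i^{z_i}$. Averaging over translates of $\mathcal A$ gives a permutation $c_0$ such that $c_0^{-1}t^z\in\mathcal A$ for at least a fraction $w$ of all $z$. Let $\mu$ be uniform on these $z$, and put $Y=c_0X$. Then $\|t^zX-Y\|\le\rho$ on the support of $\mu$.

**Step 2 (Blockwise density).** Define $\zeta>1$ by $\zeta^q=1+2^{-q-1}$. Take a largest set $I\subseteq[n]$ on which some assignment has $\mu$-probability at least $(\zeta/2)^{|I|}$. This probability is at most $2^{-|I|}/w$, so $|I|\le\lambda/\log\zeta$.

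Condition $\mu$ on that assignment. By maximality, every assignment to $j\le q$ other coordinates now has probability at most $\zeta^q2^{-j}$. Its probability is therefore at least
$$1-(2^j-1)\zeta^q2^{-j}\ge2^{-j-1}.$$
Let $z$ agree with the assignment on $I$ and be uniform elsewhere. Each entry of $t^zX$ depends on at most $q$ coordinates of $z$. Comparing the two distributions entry by entry gives $\mathbb E\|t^zX-Y\|^2\le2\rho^2$. Each entry is also affected by at most $q$ of the $t_i$, so
$$\sum_{i>|I|}|t_i|^2\le\sum_{i\notin I}\mathbb E\|t^zX-t^zt_iX\|^2\le4q\,\mathbb E\|t^zX-Y\|^2\le8q\rho^2.$$

**Step 3 (Part (a)).** Let $S'$ be the nodes of the first $|I|$ transpositions, and let $W=[N]\setminus S'$. Charge each pair $\{a,b\}\subseteq W$ to the first $t_i$ that meets it. Greediness gives $|(a\,b)|\le|t_i|$, and each $t_i$ is charged at most $2|W|$ times.

In every orthogonal representation of $\operatorname{Sym}(W)$, the nonzero eigenvalues of $\sum_{a<b}(1-(a\,b))$ are at least $|W|$ [21]. Its kernel is the space of fixed vectors. Hence
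$$\operatorname{dist}(X,V_{S'})^2\le\frac1{2|W|}\sum_{\{a,b\}\subseteq W}|(a\,b)|^2\le8q\rho^2.$$
If $|W|\le1$, the distance is zero.

**Step 4 (Part (b)).** Let $S=\{a\in S':c(a)\in S'\text{ for all }c\in\mathcal A\}$. Every element of $\mathcal A$ maps $S$ into $S'$, so $w\le(|S'|/N)^{|S|}$.

By (a), all elements of $\operatorname{Sym}(W)$ have $|c|\le C\rho$. For $a\in S'\setminus S$, choose $c\in\mathcal A$ with $c(a)\in W$. Since $N>2|S'|$, some $b\in W$ has $c(b)\in W$. Then $(a\,b)=c^{-1}(c(a)\,c(b))c$, so $|(a\,b)|\le C\rho$. Conjugation extends this bound to all transpositions outside $S$.

A permutation that fixes $S$ pointwise is a product of at most $|S'|$ such transpositions and an element of $\operatorname{Sym}(W)$. It therefore moves $X$ by at most $C\lambda\rho$. Averaging over these permutations proves (b). ∎

## C Proof of Proposition 3.2

For $s\in\{1,2,4,\dots\}$, put $\Phi_s(X)=\bigoplus_{s\le r<2s}\sqrt{a_r}X^{\otimes r}$ and $\delta=s^{-1/2}$. We use the following lemma, proved in Appendix C.1.

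**Lemma C.1 (Local rank).** *Let $Z\in\mathcal X$, $R\ge1$ and $m=\lceil9R^2+2\lambda\rceil$. There is a subspace within $3\sqrt\omega$ of $P\Phi_s(X)$ for all $X\in\mathcal X$ with $\|X-Z\|\le R\delta$. Its dimension can be bounded in either of two ways.*

*(a) It is at most $\binom{m+d|E|}{m}$.*

*(b) Suppose $Z\in V_k$ with $k<N$, and put*
$$b=d(q+1)(k+1)^q,\qquad\theta=\frac{2(m+1)^2b^2(qm)^{2q}}{N-k}.$$
*If $\theta\le1/4$ and the integer $v$ satisfies $(2\theta)^v\le\omega$, it is at most $(m+1)^{d(k+v+1)^q}$.*

**Step 1 (Discarding asymmetric graphs).** Put $\varepsilon=L\omega$. By (1), the blocks with $s^{-\nu}<\varepsilon$ have total squared norm at most $C\varepsilon$. We discard them and fix one of the remaining $O(\lambda)$ blocks.

Let $\rho=\sqrt{8\lambda}\,\delta$ and $w=\varepsilon s^\nu\ge e^{-\lambda}$. Write $w(X)=\mathbb P_c(\|X-cX\|\le\rho)$. Both events $\|X\pm cX\|\le\rho/2$ have probability at most $w(X)$. For the plus sign, this holds because any two such permutations $c_0,c$ satisfy $\|X-c_0^{-1}cX\|\le\rho$. Outside these events, $|\langle X,cX\rangle|\le1-\lambda/s$. Therefore
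$$\|P\Phi_s(X)\|^2=\mathbb E_c\sum_{s\le r<2s}a_r\langle X,cX\rangle^r\le Cs^{-\nu}w(X)+\omega.$$
If $w(X)<w$, this is at most $C\varepsilon$, and we approximate the block by zero. From now on $w(X)\ge w$, so Proposition 3.1 applies.

We may relabel $X$ freely, since this leaves $P\Phi_s(X)$ unchanged. We will also use two elementary facts.

- Rounding entries to nearest points of $F$ gives $\operatorname{dist}(X,\mathcal X\cap V_k)\le2\operatorname{dist}(X,V_k)$.
- The set $\mathcal X\cap V_k$ has a net of radius $(k+1)^{q/2}\delta$ and size $C^{(k+1)^q}M_k(\delta)$. To build it, take the value on $\{e:e\cap[k]=J\}$ from a net of $F$ of radius $\delta/\sqrt{p_J}$.

**Step 2 (Large graphs: $\log N\ge(\log\lambda)^2$).** This case includes all of regime (P). Proposition 3.1(b) gives a core of size $k\le2\lambda/\log N$ with
$$\delta^{2\nu}N^{-k}\ge\varepsilon(C\lambda)^{-k}.$$
In (P), $k$ is bounded, and in (U), $k\log(C\lambda)=o(\lambda)$. In both cases $(C\lambda)^k\le\sqrt L$, so $(k,\delta)$ is admissible.

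After relabelling, $X$ is within $\lambda^C\delta$ of the net of $\mathcal X\cap V_k$. Apply Lemma C.1(b) at each net point. Here $2\theta\le\lambda^C/N\le N^{-1/2}$, so we can take $v=\lceil2\lambda/\log N\rceil$. Each subspace has dimension at most $\lambda^{Ck_*^q}$. Summing over net points and over $k$, the total dimension is at most
$$\lambda^{Ck_*^q}\max\{M_k(\delta):(k,\delta)\text{ admissible}\}.\tag{C.1}$$

**Step 3 (Small graphs: $N\le\sqrt\lambda$).** Now $N^N\le\sqrt L$, so $(N,\delta)$ is admissible. Applying Lemma C.1(a) on the net of $\mathcal X\cap V_N=\mathcal X$ gives (C.1) again.

**Step 4 (Intermediate graphs).** In the remaining case, $N>\sqrt\lambda$ and $\log N<(\log\lambda)^2$. Put
$$n=\min\{N,\lceil C\lambda\rceil\},\qquad k=\min\big\{N,\lfloor\log(\sqrt L/w)/\log N\rfloor\big\}.$$
Then $(k,\delta)$ is admissible, $k\le2k_*$, $n\le Ck_*\log N$ and $k_*\ge\sqrt\lambda$.

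By Proposition 3.1(a), we may assume that $X$ is within $C\rho$ of some $Y\in\mathcal X\cap V_n$. Let $H$ be the group generated by $\{c:\|X-cX\|\le\rho\}$ and $\operatorname{Sym}([N]\setminus[n])$. Thus $|H|\ge wN!$.

Each generator changes each entry of $Y$ by at most $C\rho N^{q/2}$. Two elements of $E$ in the same $H$-orbit are joined by at most $N^q$ generators. Hence $Y$ is within $N^C\delta$ of a graph that is constant on the orbits.

We next count the orbits. Put $t=k+1$. If $t\le n$, a uniform $c\in H$ fixes at least $t$ points of $[n]$ with probability at most
$$\binom nt\frac{(N-t)!}{wN!}\le\frac{(e^2n/t)^t}{wN^t}\le\frac{(e^2n/t)^t}{\sqrt L}\le n^{-q}.$$
The last step uses $t\asymp\lambda/\log N$, which gives $t\log(e^2n/t)=o(\lambda)$. If $t>n$, the probability is zero.

At most $(n+1)^{q-1}$ orbits contain an element not inside $[n]$. By Burnside's lemma, the number of other orbits is at most the expected number of $q$-subsets of $[n]$ preserved by $c$. Such a subset is either fixed pointwise or is a union of at most $q-1$ cycles inside $[n]$. So the number of orbits is at most
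$$p=\binom kq+Cn^{q-1}.$$

The orbits are unions of the at most $\min\{(n+1)^q,N^q\}$ classes defined by $e\cap[n]$. There are thus $\exp(O(n^q\log N))$ possible orbit partitions. For each partition, $(C/\delta)^{Dp}$ balls of radius $\delta$ cover the graphs constant on its parts. A ball of radius $N^C\delta$ in $V_n$ is covered by $\exp(O(n^q\log N))$ balls of radius $\delta$.

It follows that the relabelled graphs $X$ are covered by $\delta^{-Dp}\exp(O(n^q\log N))$ balls of radius $C\sqrt\lambda\,\delta$. Doubling the radius lets us center them in $\mathcal X$. On each ball, Lemma C.1(a) gives dimension $\exp(O(\lambda\log N))$. By (A.1) and $\log(1/\delta)\le C\lambda$, the total dimension is at most
$$M_k(\delta)\exp\big(O(k^q\log N+n^{q-1}\lambda+n^q\log N+\lambda\log N)\big)=M_k(\delta)\,e^{o(k_*^q\lambda)}.\tag{C.2}$$

**Step 5 (Putting the blocks together).** In (P), Lemma A.1 bounds (C.1) by $L\Gamma$. In (U), it bounds both (C.1) and (C.2) by $\tau^{o(1)}\Gamma^{1-\eta/4}\le\Gamma$. Take the span of the subspaces in every block, together with the constant feature. This has dimension at most $C\lambda L\Gamma$, and the squared error is at most $C\lambda L\omega$. Part (a) follows.

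For (b), first suppose that $\log N\ge\lambda^{1-1/(2q)}$, which includes regime (P). By Step 2, each block is approximated by one of at most $\tau^2+1$ subspaces, each of dimension at most $\lambda^{Ck_*^q}\le L$. Cover their unit balls at radius $\sqrt\omega$ and take the product over blocks. The resulting cover has squared radius $C\lambda L\omega$ and log-cardinality at most $C\lambda(\log\tau+\lambda L)$.

Otherwise, note that for every $s\ge1$,
$$\|\Phi(X)-\Phi(Y)\|^2\le s\|X-Y\|^2+Cs^{-\nu}.$$
So an entrywise net of radius $e^{-C\lambda}$ suffices. Its log-cardinality is at most $CN^q\lambda\le L$. ∎

### C.1 Proof of Lemma C.1

**Step 1 (Taylor approximation).** Let $\Psi$ be the degree-$m$ Taylor polynomial of $\Phi_s$ at $Z$. Since $X$ and $Z$ are unit vectors, every complex $z$ with $|z|=2$ satisfies
$$\|Z+z(X-Z)\|^2=1+(|z|^2-\operatorname{Re}z)\|X-Z\|^2\le1+6R^2/s.$$
Hence $\|\Phi_s(Z+z(X-Z))\|\le e^{6R^2}$, and Cauchy's estimate gives
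$$\|\Phi_s(X)-\Psi(X)\|\le2^{-m}e^{6R^2}\le\sqrt\omega.\tag{C.3}$$
The span of the coefficients of $P\Psi$ proves (a).

**Step 2 (Centered coordinates).** Let $W=[N]\setminus[k]$, $n=|W|$ and $H=\operatorname{Sym}(W)$. The condition on $\theta$ implies $n\ge2qm$.

Let $\mathcal T_j$ be the symmetric tensors in $(\mathbb R^W)^{\otimes j}$ that vanish whenever two indices coincide. Let $\mathcal Z_j\subseteq\mathcal T_j$ consist of those whose sum over any one index is zero, with $\mathcal Z_0=\mathbb R$.

Summing over an index is an $H$-equivariant map $\mathcal T_j\to\mathcal T_{j-1}$ with kernel $\mathcal Z_j$. Its polar decomposition embeds $\mathcal Z_j^\perp$ isometrically and equivariantly in $\mathcal T_{j-1}$. By induction, $\mathcal T_j$ embeds in $\mathcal Z_0\oplus\dots\oplus\mathcal Z_j$.

Up to rescaling, $V$ is the direct sum of $d$ copies of $\mathcal T_{q-|J|}$ for each $J\subseteq[k]$ with $|J|\le q$. So $V$ embeds isometrically and equivariantly in a direct sum $\tilde V$ of spaces $(\mathbb R^W)^{\otimes j}$, with each component lying in $\mathcal Z_j$. The summands are indexed by at most $b$ *types* $(J,i,j)$, where $i\in[d]$ and $0\le j\le q-|J|$.

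A standard basis vector of $\tilde V$ is called a *letter*. It consists of a type and $j$ *slots*, each naming a node of $W$. Basis vectors of tensor powers of $\tilde V$ are *words*. Let $P_H$ average over $H$, and let $\Pi_\ell$ project onto words that name exactly $\ell$ distinct nodes.

**Step 3 (Words with many nodes are negligible).** Let $U$ be a unit vector with components in the spaces $\mathcal Z_j$, $j\ge1$, and let $r\le m$. We claim that
$$x_\ell:=\|P_H\Pi_\ell U^{\otimes r}\|^2\le(2\theta)^\ell.\tag{C.4}$$

An $H$-orbit $\pi$ of words is specified by a sequence of types and a partition of the slots. Let $S_\pi$ be the sum of the coordinates of $U^{\otimes r}$ over $\pi$. Then
$$x_\ell=\frac1{n(n-1)\cdots(n-\ell+1)}\sum_{\pi\text{ with }\ell\text{ parts}}S_\pi^2,\qquad\ell\le qm.$$

First consider orbits with a singleton part. Summing over all nodes in that slot gives zero. Thus $S_\pi=-\sum S_{\pi'}$, where $\pi'$ ranges over the $\ell-1$ ways to merge the slot into another part. Each $\pi'$ arises from at most $qm$ orbits $\pi$. By Cauchy–Schwarz, these orbits contribute at most $2(qm)^2x_{\ell-1}/n\le\theta x_{\ell-1}$.

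Now suppose that $\pi$ has no singleton part. If a part contains two slots of the same letter, then $S_\pi=0$. Otherwise, choose a set $A$ of at most $2\ell$ letter positions that meets every part at least twice.

The product of the absolute values of the factors at $A$, summed over all assignments of nodes to parts, is at most $1$. This is a case of Finner's inequality [22]. It follows by summing out one node at a time, using $\sum_x\prod_a|g_a(x)|\le\prod_a\|g_a\|_2$ for two or more factors. Therefore
$$S_\pi^2\le\max_{y\in\pi}\prod_{a\notin A}U_{y_a}^2.$$

Assign to $\pi$ the set $A$ and the restriction of a maximizing word to the positions outside $A$. There are at most $(m+1)^{2\ell}$ choices of $A$. The assigned data determine $\pi$ up to $b^{2\ell}\ell^{2q\ell}$ choices, namely the types at $A$ and the parts of their slots. For fixed $A$, the products $\prod_{a\notin A}U_{y_a}^2$ sum to $1$ over all restrictions. So these orbits contribute at most
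$$\big((m+1)^2b^2\ell^{2q}\big)^\ell(2/n)^\ell\le\theta^\ell.$$

We have shown that $x_\ell\le\theta x_{\ell-1}+\theta^\ell$, with $x_0\le1$. Hence $x_\ell\le(\ell+1)\theta^\ell$, which gives (C.4).

**Step 4 (Counting what remains).** Write $X=Y+U$ in $\tilde V$, where $Y$ collects the components with $j=0$. For $j\ge1$, the space $\mathcal Z_j$ has no nonzero $H$-fixed vector. So $Z$ has no such components, and $\|U\|\le R\delta$.

Let $\Pi=\sum_{\ell>v}\Pi_\ell$. For $r<2s$, expand $X^{\otimes r}$ according to which positions carry $U$. The terms remain orthogonal after applying $P_H\Pi$. When terms are weighted by their squared norms, the number of factors $U$ is binomial with mean at most $2R^2$. It exceeds $m$ with probability at most $2^{-m}e^{2R^2}\le\omega$. Applying (C.4) to the other terms gives
$$\|P_H\Pi\Phi_s(X)\|^2\le\omega+\sum_{\ell>v}(2\theta)^\ell\le2\omega.$$
Together with (C.3), this puts $P_H\Phi_s(X)$ within $3\sqrt\omega$ of $P_H(1-\Pi)\Psi(X)$.

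The latter is an $H$-invariant polynomial map on $\tilde V$, because $H$ fixes $Z$. Its coefficients are therefore constant on orbits of monomials. Its monomials have degree at most $m$ and name at most $v$ nodes. Each orbit has a representative on one fixed set of at most $v$ nodes, which supports at most $d(k+v+1)^q$ letters.

The coefficients thus span a space of dimension at most $(m+1)^{d(k+v+1)^q}$. Project this space back to the original feature space and apply $P$. Both maps are contractions and $PP_H=P$, which proves (b). ∎

## D Proof of Theorems 4.1 and 4.2

### D.1 Upper Bounds

Split the Gram matrix of $B^2\bar K$ as $\mathbf K_1+\mathbf K_2$, using the subspace of Proposition 3.2(a) and its orthogonal complement. Then
$$\log\det(I+\mathbf K_1+\mathbf K_2)\le\operatorname{rank}(\mathbf K_1)\log(1+\tau)+\operatorname{tr}\mathbf K_2\lessapprox\Gamma.$$

For the regret, restricting to the net $\mathcal G_0$ costs $\lessapprox TB\sqrt{\Gamma/\tau}=\sqrt{T\Gamma}$.

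We use the confidence bound of [12]. Suppose the reward has norm at most $1$, the regularizer is $1$, and the queries are independent of the noise. Then at a fixed point, with probability at least $1-\xi$, the posterior mean errs by at most $1+\sqrt{2\log(2/\xi)}$ posterior standard deviations.

This applies to $B^2\bar K$ in each episode, conditionally on the earlier ones. Use the width multiplier $\beta=1+\sqrt{2\log(2|\mathcal G_0|T^2)}\lessapprox1$. With probability at least $1-1/T$, all intervals are valid and the best graph of $\mathcal G_0$ is never discarded.

After an episode of length $n$, let $\sigma$ be the largest posterior standard deviation of an active graph. Each query had standard deviation at least $\sigma$ when it was made. The chain rule for information gain [11, Lemma 5.3] gives $n\log(1+\sigma^2)\le2\gamma_T$. So every surviving graph has gap at most
$$\min\{2,4\beta\sigma\}\le C\beta\sqrt{\gamma_T/n}.$$
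Summing over episodes gives expected regret at most $C\beta\sqrt{T\gamma_T}+4\lessapprox\sqrt{T\Gamma}$ on the net. Also, $R_T\le2T$ always holds.

**Sampling permutations.** Let $\mathcal G$ be finite, and let $\mathbf K$ be its matrix under $B^2\bar K$. By Hoeffding's inequality, polynomially many random permutations give a symmetric estimate $\hat{\mathbf K}$ within $1/T$ in operator norm, with probability $1-1/T$. Then
$$\mathbf K\preceq\hat{\mathbf K}+I/T\preceq\mathbf K+2I/T.$$
Under the middle kernel, the reward still has norm at most $1$. The information gain grows by at most $1$, and squared distances grow by at most $4/T$. A greedy net at a constant multiple of the covering radius is no larger than the cover. Hence the same regret bound holds.

### D.2 Lower Bounds

Suppose first that the features are continuous.

**Step 1 (Separated orbits).** Let $(k,\delta)$ attain (2), and put $\delta'=\delta L^{-1/(2\nu)}$. Note that $k\le k_*$. We claim that
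$$M_k(\delta')\ge5(k+1)^k\,\Gamma.\tag{D.1}$$
In (P), $k$ is bounded. Some factor of $M_k(\delta)\ge\Gamma$ exceeds $1$, so $M_k(\delta')\ge L^{D/2\nu}\Gamma$. In (U), convexity gives $M_k(\delta')\ge\Gamma^{1+\eta}$, while $(k+1)^k=\tau^{o(1)}$ by Lemma A.1. This proves (D.1).

Fix a spherical cap in which all inner products are nonnegative. Let $\Delta$ be a sufficiently small constant multiple of $\delta'$. For each $J$ with $p_J>0$, choose at least $\max\{1,\sqrt{p_J}/\delta'\}^D$ points of the cap, separated by $\Delta/\sqrt{p_J}$. Taking all combinations gives at least $M_k(\delta')$ graphs in $V_k$, separated by $\Delta$.

Let $H=\operatorname{Sym}([N]\setminus[k])$. For two of these graphs, $\|X-cY\|\ge\|X-P_HcY\|$. The vector $P_HcY$ depends only on the double coset $HcH$, and there are at most $(k+1)^k$ double cosets. So at most $(k+1)^k$ of the graphs lie at distance less than $\Delta/2$ from the orbit of $Y$.

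By (D.1), we can greedily select $M=\lceil4\Gamma\rceil$ graphs $X_1,\dots,X_M$ whose orbits are separated by $\Delta/2$. All inner products $\langle X_i,cX_j\rangle$ are nonnegative. The regions
$$\mathcal R_i=\{X\in\mathcal X:\|X\pm cX_i\|<\Delta/4\text{ for some }c\text{ and some sign}\}$$
are therefore disjoint.

**Step 2 (Invariant bumps).** Put $s=\lceil192\Delta^{-2}\log\tau\rceil$ and
$$g_i(X)=\mathbb E_c\sum_{r\ge s}a_r\langle X,cX_i\rangle^r.$$
This function is represented by the part of $P\Phi(X_i)$ of degree at least $s$, so $\|g_i\|_{\bar K}^2\le g_i(X_i)$. Outside $\mathcal R_i$, we have $|g_i|\le(1-\Delta^2/32)^s\le\tau^{-6}$. At $X_i$, all terms are nonnegative and at least a fraction $N^{-k}$ of permutations fix $X_i$. Hence
$$g_i(X_i)\ge s^{-\nu}N^{-k}/C\ge\omega/L^2\ge\tau^{-3}.$$

**Step 3 (Information gain).** The Gram matrix of the $X_i$ dominates $[g_i(X_j)]_{i,j}$. By diagonal dominance, it therefore dominates $(\omega/2L^2)I$. Query $n=\min\{M,T\}$ of these graphs, each $\lfloor T/n\rfloor$ times. This gives
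$$\gamma_T\ge\frac n2\log\Big(1+\frac\Gamma{4nL^2}\Big)\ge\frac{\min\{T,\Gamma\}}{CL^2}.$$

**Step 4 (Regret).** Let $h=\min\{1,\sqrt{\Gamma/T}/L\}$. Put $f_i=\pm hg_i/\|g_i\|_\infty$, with the sign chosen so that $\max f_i=h$. Step 2 gives $\|f_i\|_{\bar K}\le B$, and $|f_i|\le h\tau^{-3}$ outside $\mathcal R_i$.

Fix an algorithm. Under the zero reward, some $\mathcal R_i$ is queried at most $T/M$ times in expectation. The KL divergence from this law of the history to its law under $f_i$ is at most
$$\tfrac12\big(h^2T/M+T\tau^{-6}\big)\le\tfrac18.$$
By Pinsker's inequality, under $f_i$ the algorithm queries $\mathcal R_i$ at most $T/M+T/4\le T/2$ times in expectation. Every other query costs at least $h/2$. Thus $R_T^*\ge Th/4$, as required.

**Discrete features.** Here $\Gamma=1$. Let $X$ be a constant graph, so that $\bar K(X,X)=1$ and $\gamma_T\ge\frac12\log2$. Changing $\lfloor|E|/2\rfloor$ entries to a second label gives $Y$ with $\bar K(X,Y)=\kappa(\langle X,Y\rangle)\le1-1/C$.

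The two rewards $\pm\bar K(X,\cdot)/(2\sqrt T)$ induce laws within total variation $1/2$. The gaps of any action under these two rewards sum to the same number, which is at least $1/(C\sqrt T)$. So one of the rewards forces regret $\Omega(\sqrt T)$. ∎

### D.3 Proof of the Corollaries

Corollary 4.4 is the case $\Gamma=1$ of regime (P), together with the preceding paragraph.

**Corollary 4.3.** Only $k\le1/\alpha$ can attain (2), and for these $k$ we have $p_J\asymp N^{-|J|}$ when $|J|\le q$. Substituting $\delta=T^{-u}$ gives $\Gamma\asymp T^{g(\alpha)}$, uniformly for $\alpha$ bounded away from zero.

The choice $k=0$ has value $D/d$. A larger value requires $k\ge1$ and
$$u+k\alpha<\frac1d<\sum_{j=0}^q\binom kj\Big(u-\frac{j\alpha}2\Big)_+.$$
These inequalities force $u>\alpha/2$, and hence $(k+\frac12)\alpha<1/d$. If $\alpha\ge2/(5d)$, only $k=1$ remains. For $k=1$ they read $u+\alpha<1/d<2u-\alpha/2$, which is solvable exactly when $\alpha<2/(5d)$.

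For $q=1$, equating $Du+kD(u-\alpha/2)$ with $1-u-k\alpha$ gives (3). Comparing consecutive terms gives the stated transition points.

**Corollary 4.5.** In regime (U) with $B=1$, we have $R_T^*=Te^{-(1/2+o(1))\lambda}$. It remains to minimize $\lambda$ over $N$. Put $a=q!\log T/D$ and $b=\log\log T/(q+1)$. Then
$$\lambda_0:=\min_{x>0}(ax^{-q}+bx)=\Big[\frac{(q+1)!}{q^qD}\log T\,(\log\log T)^q\Big]^{\frac1{q+1}},$$
with minimizer $x=(qa/b)^{1/(q+1)}$. Taking $N=k=\lceil x\rceil$ in (A.2) gives $\lambda\le(1+o(1))\lambda_0$.

Conversely, consider any $N$ with $\lambda\le2\lambda_0$, and let $(k,e^{-u})$ attain (2). Then
$$\lambda\ge u+k\log k,\qquad\log T-\lambda\le Du\sum_{j\le q}\binom kj.$$
Since $u\le2\lambda_0$, the second inequality forces $k\ge(\log T)^{1/(q+1)-o(1)}$. It then gives $u\ge(1-o(1))ak^{-q}$. The first inequality now yields $\lambda\ge(1-o(1))(ak^{-q}+bk)\ge(1-o(1))\lambda_0$. ∎
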